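\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\SC}{S_{\mathbb C}}
\newcommand{\uu}{\mathbf u}

\title{The Shortest Alternance Is Typical for Chebyshev Approximation of Meromorphic Functions on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the alternance in the problem of best uniform approximation by polynomials of degree $n$ on a sphere of
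dimension $k \ge 2$. For almost every rational or meromorphic function and all sufficiently large $n$, Chebyshev's
theorem holds in its univariate form: a polynomial is optimal if and only if the error equioscillates at $2n+2$ points
of a circle. The alternance is unique and has the least possible length, and the optimal value equals the largest
optimal value of the univariate problems on circles. The set of optimal solutions has codimension only $k(2n-1)+2$ in a
space whose dimension is of order $n^k$. Thus complete alternance, second order growth and uniqueness all typically
fail. We also find the sharp asymptotics of the optimal value and obtain a similar theorem, with $n+2$ points on a
chord, for an open family of rational functions on the ball.
\end{abstract}

\section{Introduction}

A trigonometric polynomial of degree $n$ is a best uniform approximation exactly when the error equioscillates at $2n+2$
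points. In several variables this criterion is replaced by a certificate called an \textit{extremal signature}
\cite{RivlinShapiro} or an \textit{alternance}. Dolgopolik \cite{Dolgopolik} developed alternance conditions for
minimax and Chebyshev problems with cone constraints. For a problem with $d$ unknowns he showed that a \textit{complete}
alternance, one with $d+1$ points, implies first order growth, and he gave second order conditions that can be used when
the alternance is shorter. He also proposed to base numerical methods on the structure of optimal solutions. To do so,
one needs to know how many points the alternance actually has, where they lie, and whether the growth conditions can be
expected to hold.

For multivariate polynomial approximation these questions have been answered mostly in special cases. On the ball and the
sphere, explicit solutions are known for some monomials and other particular polynomials
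\cite{Gearhart,Xu,MoalePeherstorfer,Dressler}. Some of them are obtained by a reduction to one variable (see also
\cite{MoaleYuditskii}). These reductions are the closest predecessors of our result, but they rely on a symmetry or a
special algebraic form of the function. Roshchina, Sukhorukova and Ugon \cite{RSU} estimated the dimension of the
solution set in terms of the points of maximal deviation and gave examples of non-uniqueness, one of them with an
alternance on a circle. The survey \cite{Goldsztejn} reports that uniqueness and strong uniqueness often fail in
practice. On the other hand, by a theorem of Garkavi \cite{Garkavi}, a Baire generic \textit{continuous} function has a
unique best approximation. For a general analytic function, as far as we know, only the $n$th root asymptotics of the
optimal value is available (the Bernstein--Walsh--Siciak theorem, see \cite{Levenberg}), and it does not describe the
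alternance.

Our goal is to answer the three questions for almost every meromorphic function on the sphere. We prove that for all
large $n$ there is exactly one alternance, and that it consists of $2n+2$ points on a circle. No symmetry is assumed, and
the reduction to one variable is an exact equality for each such $n$. The circle may depend on $n$ and need not be a
great circle. Optimality fixes only $O(n)$ of the $d \asymp n^k$ coefficients of the polynomial, and this non-uniqueness
survives all $C^2$-small perturbations of the function.

The proof uses several known ideas. The role of complexified great circles is familiar from pluripotential theory
\cite{Levenberg}. Our asymptotic analysis near a smooth singular point follows the scheme of Pemantle and Wilson
\cite{PemantleWilson} and produces Gaussian beams (cf.~\cite{Ralston}). Levelling the error by a Blaschke factor is the
classical treatment of a pole in one variable \cite{Akhiezer}, and it underlies the Carath\'eodory--Fej\'er method
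\cite{GutknechtTrefethen}. Equations for moving extremal points are standard in semi-infinite programming
\cite{HettichKortanek}. The new steps are to level a Gaussian beam along its whole circle and then to make its peaks
exactly equal in height and exactly coplanar.

The main results are stated in Section~\ref{sect:Main}. In Section~\ref{sect:Construction} we construct an optimal
solution for a function with one dominant pair of singular points, and in Section~\ref{sect:Generic} we show that almost
every meromorphic function is of this kind. Section~\ref{sect:Ball} deals with the ball.

\section{Alternance conditions for Chebyshev problems on the sphere}
\label{sect:Main}

Let $S$ be the unit sphere in $\mathbb R^{k+1}$, $k \ge 2$. Denote by $\Pi_n$ the space of restrictions to $S$ of real
polynomials of degree at most $n$, and put $d = \dim \Pi_n = \binom{n+k}{k} + \binom{n+k-1}{k}$. For a continuous
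function $\psi \colon S \to \mathbb R$ with $\psi \notin \Pi_n$ we study the problem
$$
  \min_{v \in \Pi_n} \: \max_{\omega \in S} |\psi(\omega) - v(\omega)|. \eqno{(\mathcal C_n)}
$$
Let $E_n(\psi, X)$ be the optimal value of this problem with $S$ replaced by a compact set $X$. A \textit{circle} is an
intersection of $S$ with a two-dimensional affine plane that contains more than one point. The restrictions of $\Pi_n$
to a circle form the space $\mathcal T_n$ of real trigonometric polynomials of degree at most $n$.

\subsection{The shortest alternance}

We use the following equivalent form of the definition from \cite[Sects.~2.3 and 4.1]{Dolgopolik}. Points
$\omega_1, \ldots, \omega_p$ at which $|\psi - v|$ attains its maximum form \textit{a $p$-point alternance} at $v$, if
the functionals $q \mapsto \sign(\psi(\omega_j) - v(\omega_j)) \, q(\omega_j)$ on $\Pi_n$ have rank $p - 1$ and some
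linear combination of them with positive coefficients is zero. A polynomial is optimal iff an alternance exists at it.
We say that $\psi - v$ \textit{equioscillates on a circle} $\Lambda$, if it takes the values $\pm \max_S |\psi - v|$
with alternating signs at $2n+2$ consecutive points of $\Lambda$.

\begin{lemma} \label{lem:Basic}
The following statements hold true:
\begin{enumerate}
\item every alternance has at least $2n+2$ points;
\item an alternance at one optimal solution is an alternance, with the same signs, at every optimal solution;
\item if $\psi - v$ equioscillates on $\Lambda$, then the corresponding $2n+2$ points form an alternance, $v$ is
optimal, and $E_n(\psi, S) = E_n(\psi, \Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part 1.} Take at most $2n+1$ distinct points of $S$ and let $\omega$ be one of them. Split the others into at
most $n$ groups of at most two points. No three points of $S$ are collinear, so for each group there is an affine
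function vanishing on it but not at $\omega$. The product of these functions shows that the evaluations at the given
points are linearly independent on $\Pi_n$.

\textbf{Part 2.} Let an alternance at $v$ be given and let $v'$ be optimal. All functionals of the alternance are
nonnegative at $v' - v$. A positive combination of them is zero, so they all vanish at $v' - v$.

\textbf{Part 3.} The evaluations at $2n+2$ consecutive points of a circle satisfy on $\mathcal T_n$ a linear relation
that is unique up to a factor, and its coefficients alternate in sign. So the points form an alternance both for the
problem on $S$ and for the problem on $\Lambda$.
\end{proof}

\subsection{Main results}

Let $\SC = \{ z \in \mathbb C^{k+1} \mid z \cdot z = 1 \}$ be the complex sphere, where the dot denotes the bilinear
product. Define $\tau(z) \ge 0$ by $\sinh \tau(z) = |\im z|$, so that $\cosh \tau(z) = |\re z|$. For orthonormal vectors
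$\omega, \xi \in \mathbb R^{k+1}$ one has
\begin{equation} \label{eq:Tau}
  \tau(\omega \cos t + \xi \sin t) = |\im t| \quad \forall t \in \mathbb C.
\end{equation}
A point $z \in \SC \setminus S$ lies on the complexification of exactly one great circle, namely the one in the plane
spanned by $\re z$ and $\im z$. Throughout the article $s \in \mathbb R \setminus \{ 0, -1, -2, \ldots \}$.

\begin{definition} \label{def:Sing}
Let $z_0 \in \SC \setminus S$ and $\tau_0 = \tau(z_0)$. We say that $\psi$ has \textit{a simple dominant singularity} of
order $s$ at $z_0$, if:
\begin{enumerate}
\item[(a)] $\psi$ extends holomorphically to an open subset of $\SC$ containing
$\{ \tau \le \tau_0 \} \setminus \{ z_0, \overline z_0 \}$;
\item[(b)] there are functions $f, f_0, g$, holomorphic near $z_0$ in $\SC$, with $f(z_0) \ne 0$, $g(z_0) = 0$ and
$dg(z_0) \ne 0$, such that near $z_0$ on the set $\{ \tau < \tau_0 \}$ one has $\psi = f g^{-s} + f_0$ for a holomorphic
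branch of $g^{-s}$;
\item[(c)] there is $c > 0$ such that $\tau(z) \ge \tau_0 + c |z - z_0|^2$ for all zeros $z$ of $g$ near $z_0$.
\end{enumerate}
\end{definition}

In other words, the singular set has only one conjugate pair of points nearest to $S$, and the minimum of $\tau$ at these
points is nondegenerate. The case $s = 1$ is that of a simple pole. Denote by $\Lambda_*$ the great circle whose
complexification contains $z_0$, and by $\widehat\psi(m)$ the $m$th complex Fourier coefficient of the restriction of
$\psi$ to $\Lambda_*$. Put $a = e^{-\tau_0}$.

\begin{theorem} \label{thrm:Main}
Let $\psi$ have a simple dominant singularity of order $s$. Then for every sufficiently large $n$:
\begin{enumerate}
\item the problem $(\mathcal C_n)$ has exactly one alternance, which consists of $2n+2$ points of a circle $\Lambda_n$,
and a polynomial $v \in \Pi_n$ is optimal iff $\psi - v$ equioscillates on some circle;
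\item $E_n(\psi, S) = E_n(\psi, \Lambda_n) > E_n(\psi, \Lambda)$ for every circle $\Lambda \ne \Lambda_n$;
\item the set of optimal solutions of $(\mathcal C_n)$ has dimension $d - k(2n-1) - 2$;
\item statements 1--3 hold for every function from some neighbourhood of $\psi$ in $C^2(S)$, which depends on $n$.
\end{enumerate}
Furthermore, the Hausdorff distance between $\Lambda_n$ and $\Lambda_*$ is $O(n^{-1} \log n)$, and for some $c_\psi > 0$
\begin{equation} \label{eq:Asymptotics}
  E_n(\psi, S) = \frac{2 |\widehat\psi(n+1)|}{1 - a^2} \big( 1 + O(n^{-1/2}) \big)
  = c_\psi \, n^{s-1} a^n \big( 1 + O(n^{-1/2}) \big).
\end{equation}
\end{theorem}

The next theorem gives the precise meaning of the words ``almost every''.

\begin{theorem} \label{thrm:Generic}
Let $f$ and $g$ be entire functions on $\mathbb C^{k+1}$ that are real on $\mathbb R^{k+1}$, and let $f \not\equiv 0$ on
$S$. Then for Lebesgue almost every $q \in \Pi_2$ such that $g + q > 0$ on $S$, the function $\psi = f / (g + q)^s$ has
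a simple dominant singularity of order $s$.
\end{theorem}

\begin{remark}
(i) By Fubini's theorem, Theorem~\ref{thrm:Main} applies to almost every rational function $f/g$ with $f \in \Pi_l$,
$g \in \Pi_m$ and $g > 0$ on $S$, for any $l \ge 0$ and $m \ge 2$.

\noindent (ii) For $k = 2$ there are $(n+1)^2$ unknowns and the solution set has dimension $(n-1)^2$. For every $k$ this
set is convex and has no isolated points. Hence none of the conditions from \cite{Dolgopolik} that imply first or second
order growth is satisfied.

\noindent (iii) Exceptional functions exist. The function $1/(2 - \omega^{(1)})$ is invariant under all rotations about
an axis, so its alternance cannot be unique for $n \ge 1$. \qed
\end{remark}

\section{Construction of an optimal solution}
\label{sect:Construction}

In this section we prove Theorem~\ref{thrm:Main}. Put $\omega_*(\theta) = (\cos\theta, \sin\theta, 0, \ldots, 0)$. After
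an orthogonal change of variables one has $z_0 = \omega_*(-i\tau_0)$, and $\omega_*$ parametrises $\Lambda_*$. We write
$$
  \omega = (r \cos\theta, r \sin\theta, y), \quad y \in \mathbb R^{k-1}, \quad r = \sqrt{1 - |y|^2}, \quad
  w = e^{i\theta},
$$
and denote by $\Omega$ the belt $\{ \omega \in S \mid |y| \le 1/2 \}$. The letters $c$ and $C$ stand for positive
constants that do not depend on the degrees $m, n$ or on the summation indices.

\subsection{Gaussian beams}

The error of approximation will vary on the scale $1/n$ along $\Lambda_*$ and on the scale $1/\sqrt n$ across it.
Accordingly, for a bounded function $u$ on $S$ that is of class $C^2$ on $\Omega$, define
$$
  \| u \|_m = \sup_S |u| + \sum_{1 \le l + |\alpha| \le 2} m^{-l - |\alpha|/2}
  \sup_\Omega |\partial_\theta^l \partial_y^\alpha u|.
$$
Let $M(\theta)$ be a smooth $2\pi$-periodic family of complex symmetric matrices of order $k - 1$ with positive definite
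real parts. Put
$$
  U_m = w^m \exp\big( - m \, y^T M(\theta) y \big) \text{ on } \Omega, \qquad U_m = 0 \text{ on } S \setminus \Omega.
$$
For a sequence of real functions $u_m$ and a smooth periodic complex function $b(\theta)$ we write
$$
  u_m \simeq b, \quad \text{if} \quad \| u_m - \re(b U_m) \|_m = O(m^{-1/2}).
$$
This relation is linear over $\mathbb R$. Let $R_m$ be the rotation $\theta \mapsto \theta + \pi/(2m)$ of $S$. A
sequence indexed by $j \in \mathbb Z$ is called \textit{rapidly decreasing}, if it is $O(|j|^{-l})$ for every $l$.

\begin{lemma} \label{lem:Calculus}
Let $u_m \simeq b$. Then:
\begin{enumerate}
\item $u_m \circ R_m \simeq i b$;
\item if $\beta_j$ and $\delta_j$ are rapidly decreasing real sequences, and real numbers $\beta_{mj}$ satisfy
$|\beta_{mj} - \beta_j| \le \delta_j / m$, then
$\sum_{j \ge -m/2} \beta_{mj} u_{m+j} \simeq b \sum_{j \in \mathbb Z} \beta_j w^j$.
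\end{enumerate}
\end{lemma}

\begin{proof}
Denote $Q = y^T M(\theta) y$. The substitution $Y = \sqrt\mu \, y$ shows that for $\mu > 0$ and $l + |\alpha| \le 3$
\begin{equation} \label{eq:GaussBounds}
  |\partial_\theta^l \partial_y^\alpha e^{-\mu Q}| \le C \mu^{|\alpha|/2}, \qquad
  |\partial_\theta^l \partial_y^\alpha (Q e^{-\mu Q})| \le C \mu^{|\alpha|/2 - 1}.
\end{equation}
Note also that $\| u u' \|_m \le C \| u \|_m \| u' \|_m$.

\textbf{Part 1.} The rotation $R_m$ preserves the norm $\| \cdot \|_m$ and multiplies $w^m$ by $i$. By
\eqref{eq:GaussBounds} it changes $b e^{-mQ}$ by $O(1/m)$ in this norm.

\textbf{Part 2.} Let $j \ge -m/2$. One has $\| u \|_m \le (1 + |j|)^2 \| u \|_{m+j}$, and on $\Omega$
$$
  U_{m+j} - w^j U_m = - w^{m+j} \int_m^{m+j} Q e^{-\mu Q} \, d\mu.
$$
By \eqref{eq:GaussBounds} the norm $\| \cdot \|_m$ of this difference is at most $C (1 + |j|)^4 / m$. Consequently,
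$$
  \| u_{m+j} - \re(b w^j U_m) \|_m \le C (1 + |j|)^4 m^{-1/2}.
$$
Multiply by $|\beta_{mj}|$ and sum over $j$. Since $\| b w^j U_m \|_m \le C (1 + |j|)^2$ for all $j$, replacing
$\beta_{mj}$ by $\beta_j$ and adding the terms with $j < -m/2$ changes $\sum_j \beta_{mj} b w^j U_m$ only by $O(1/m)$.
\end{proof}

\subsection{Asymptotics of the spherical harmonic expansion}

Let $\psi = \sum_{m \ge 0} \psi_m$ be the expansion of $\psi$ in spherical harmonics, so that $\psi_m \in \Pi_m$. Put
$\gamma_m = m^{s-1} a^m$ and $\lambda = (k-1)/2$.

\begin{proposition} \label{prp:Harmonics}
There exist a family $M(\theta)$ as above and a smooth periodic function $A(\theta)$, which has no zeros and has winding
number zero, such that $\psi_m / \gamma_m \simeq A$.
\end{proposition}

\begin{proof}
For an orthonormal pair $(\omega, \xi)$ define
$$
  c_m(\omega, \xi) = \frac{1}{2\pi} \int_0^{2\pi} \psi(\omega \cos t + \xi \sin t) e^{-imt} \, dt.
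$$
We find the asymptotics of $c_m$, average it over $\xi$, and recover $\psi_m$ from the averages.

If the pair spans a great circle other than $\Lambda_*$, then by \eqref{eq:Tau} and condition (a) the integrand is
holomorphic in a strip wider than $|\im t| \le \tau_0$. Shifting the contour downwards, one finds that on any compact
set of such pairs $c_m = O(a_1^m)$ in the $C^2$ norm for some $a_1 < a$. Since
$c_m(\omega, -\xi) = \overline{c_m(\omega, \xi)}$, it remains to consider pairs close to
$(\omega_*(\theta), \omega_*'(\theta))$.

\textbf{Step 1. The singular point on a nearby great circle.} Let $e_0, \ldots, e_{k-1}$ be the tangent frame on
$\Omega$ obtained by orthonormalising $\partial_\theta \omega, \partial_{y_1} \omega, \ldots, \partial_{y_{k-1}} \omega$.
Write $\xi = \sqrt{1 - |\eta|^2} \, e_0 + \sum_{l \ge 1} \eta_l e_l$ and $P = (y, \eta)$. The pairs under consideration
are parametrised by $(\theta, P)$ with small $P$. For bounded complex $\vartheta$ one has
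\begin{equation} \label{eq:Z}
\begin{split}
  Z(\vartheta) &:= \omega \cos(\vartheta - \theta) + \xi \sin(\vartheta - \theta) \\
  &= \omega_*(\vartheta) + \big( 0, 0, y \cos(\vartheta - \theta) + \eta \sin(\vartheta - \theta) \big) + O(|P|^2).
\end{split}
\end{equation}
The tangent space to $\SC$ at $z_0$ is the direct sum of $\mathbb C \, \omega_*'(-i\tau_0)$ and
$V = \{ (0,0) \} \times \mathbb C^{k-1}$. The nonzero real functional $d\tau(z_0)$ vanishes on $V$, and by (c) it
vanishes on $\ker dg(z_0)$. A real hyperplane contains only one complex hyperplane, so $\ker dg(z_0) = V$.

By the implicit function theorem, $g(Z(\vartheta))$ therefore has a unique zero $\vartheta_0(\theta, P)$ near
$-i\tau_0$. This zero is simple, depends smoothly on $(\theta, P)$, and by \eqref{eq:Z} it equals
$-i\tau_0 + O(|P|^2)$. Put $\Phi(\theta, P) = i \vartheta_0 - \tau_0$. From \eqref{eq:Z} and the inequality
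$|y \cos t + \eta \sin t| \ge |P| \sinh |\im t|$ it follows that $|Z(\vartheta_0) - z_0| \ge c |P|$. Hence by
\eqref{eq:Tau} and (c)
\begin{equation} \label{eq:Phi}
  \Phi = O(|P|^2), \qquad \re \Phi = \tau(Z(\vartheta_0)) - \tau_0 \ge c |P|^2.
\end{equation}

\textbf{Step 2. The Fourier coefficients.} Denote $\varphi(\zeta) = \psi(Z(\vartheta_0 + i\zeta))$. The substitution
$t = \vartheta_0 + i\zeta - \theta$ gives
$$
  c_m = w^m a^m e^{-m\Phi} \, \frac{1}{2\pi i} \int \varphi(\zeta) e^{m\zeta} \, d\zeta,
$$
where the integral is taken upwards along the segment $\re \zeta = \tau_0 + \re \Phi$, $|\im \zeta| \le \pi$.

In a small fixed square centred at $\zeta = 0$, condition (b) continues $\varphi$ as
$\zeta^{-s} \varphi_1 + \varphi_0$, with the principal branch of the power. Here $\varphi_0$ and $\varphi_1$ are
holomorphic in $\zeta$ and smooth in $(\theta, P)$. For $P = 0$ one has $Z = \omega_*$, so the value of $\varphi_1$ at
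$\zeta = 0$, $P = 0$ is a nonzero number independent of $\theta$. Outside a smaller square, condition (a) continues
$\varphi$ a fixed distance across the imaginary axis, provided $P$ is small. The two continuations agree by the identity
theorem.

Thus for some fixed $\delta > 0$ the contour can be moved to $\re \zeta = -\delta$, except for a loop around the cut
$[-\delta, 0]$. The horizontal parts cancel by periodicity, and the vertical parts contribute $O(e^{-m\delta})$. By
Watson's lemma for loop integrals \cite[Ch.~4]{Olver}, the loop contributes
$m^{s-1} (\varphi_1(0) / \Gamma(s) + O(1/m))$. The new contour does not depend on $(\theta, P)$, so the same argument
applies to the derivatives in these parameters. Therefore
\begin{equation} \label{eq:cm}
  c_m = \gamma_m w^m e^{-m\Phi} b_m(\theta, P), \qquad b_m = b_\infty + O(1/m) \ \text{ in } C^2,
\end{equation}
where $b_\infty$ is smooth and $b_\infty(\theta, 0)$ is a nonzero constant $b_*$.

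\textbf{Step 3. Averaging over directions.} Let $\widetilde c_m(\omega)$ be the mean value of $c_m(\omega, \xi)$ over
all unit vectors $\xi \perp \omega$. Let $J(\eta) > 0$ be the density of the normalised measure in the coordinates
$\eta$, and let $\chi(P)$ be a smooth cutoff function with small support that equals $1$ near zero. Then
$$
  \widetilde c_m = 2 \gamma_m \re \Big( w^m \int \chi J b_m e^{-m\Phi} \, d\eta \Big) + O(a_1^m)
  \quad \text{in } C^2(S).
$$
Denote by $\Phi_2(\theta, \cdot)$ the quadratic part of $\Phi(\theta, \cdot)$, and put
$\widetilde P = \sqrt m \, P = (Y, \widetilde\eta)$. On the support of $\chi$, the difference
$m \Phi(\theta, P) - \Phi_2(\theta, \widetilde P)$ and its derivatives in $(\theta, \widetilde P)$ of order at most two
are $O(m^{-1/2} (1 + |\widetilde P|)^3)$ by Taylor's formula. By \eqref{eq:Phi} both terms of this difference have real
part at least $c |\widetilde P|^2$. Hence, with a smaller $c$,
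$$
  \chi J b_m e^{-m\Phi} = J(0) b_* e^{-\Phi_2(\theta, \widetilde P)} + O\big( m^{-1/2} e^{-c |\widetilde P|^2} \big)
$$
for all $\widetilde P$, together with the derivatives in $(\theta, \widetilde P)$ of order at most two.

Let $K(\theta)$ be the matrix of the form $\widetilde\eta \mapsto \Phi_2(\theta, 0, \widetilde\eta)$. Completing the
square, one gets
$$
  \int e^{-\Phi_2(\theta, Y, \widetilde\eta)} \, d\widetilde\eta
  = \pi^\lambda (\det K(\theta))^{-1/2} e^{-Y^T M(\theta) Y}
$$
for a smooth periodic family of symmetric matrices $M(\theta)$. The left-hand side is $O(e^{-c|Y|^2})$, so
$\re M(\theta)$ is positive definite. Complex symmetric matrices with positive definite real part form a convex set, on
which the determinant has a continuous logarithm. Therefore $(\det K(\theta))^{-1/2}$ has winding number zero. Since
$d\eta = m^{-\lambda} d\widetilde\eta$, we have proved that
\begin{equation} \label{eq:Averages}
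  m^\lambda \, \widetilde c_m / \gamma_m \simeq A_0, \qquad A_0 = 2 \pi^\lambda J(0) b_* (\det K)^{-1/2}.
\end{equation}

\textbf{Step 4. Passage to spherical harmonics.} Let $C_m^\lambda$ be the Gegenbauer polynomials. By the Funk--Hecke
formula \cite[Chs.~1, 2]{DaiXu}, the mean value of $\psi(\omega \cos t + \xi \sin t)$ over $\xi$ equals
$$
  \sum_{m \ge 0} \psi_m(\omega) \frac{C_m^\lambda(\cos t)}{C_m^\lambda(1)}
  = \widetilde c_0(\omega) + 2 \sum_{l \ge 1} \widetilde c_l(\omega) \cos lt.
$$
The limiting case of Gegenbauer's connection formula \cite[Sect.~18.18(iv)]{NIST} reads
$$
  2 \cos lt = l \sum_{0 \le j \le l/2} \frac{(-\lambda)_j \, (l - j - 1)!}{j! \, (\lambda + 1)_{l-j}} \,
  \frac{l - 2j + \lambda}{\lambda} \, C_{l-2j}^\lambda(\cos t), \quad l \ge 1,
$$
where $(\cdot)_j$ is the Pochhammer symbol. By orthogonality, for $m \ge 1$ one obtains
$$
  \psi_m = \sum_{j \ge 0} \frac{(-\lambda)_j}{j!} \rho_{mj} \, \widetilde c_{m+2j}, \qquad
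  \rho_{mj} = C_m^\lambda(1) \frac{(m + \lambda)(m + 2j)(m + j - 1)!}{\lambda \, (\lambda + 1)_{m+j}}.
$$
Since $C_m^\lambda(1) = (2\lambda)_m / m!$, Stirling's formula gives $\rho_{mj} = \rho \, m^\lambda (1 + O((1+j)/m))$
uniformly in $j \ge 0$, with a constant $\rho > 0$. Also
$\gamma_{m+2j} / \gamma_m = a^{2j} (1 + 2j/m)^{s-1}$. Hence \eqref{eq:Averages} and Lemma~\ref{lem:Calculus} yield
$\psi_m / \gamma_m \simeq A$ with
$$
  A = \rho A_0 \sum_{j \ge 0} \frac{(-\lambda)_j}{j!} (a w)^{2j} = \rho A_0 (1 - a^2 w^2)^\lambda.
$$
Both $A_0$ and $(1 - a^2 w^2)^\lambda$ have no zeros and have winding number zero.
\end{proof}

\subsection{An almost optimal polynomial}

The amplitude of the tail $\sum_{m > n} \psi_m$ varies along $\Lambda_*$. We now make its modulus constant by
subtracting a polynomial. Denote $B = (w - a)/(1 - a w)$, so that $|B| = 1$ for $|w| = 1$.

\begin{proposition} \label{prp:Almost}
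There exist $c_\psi > 0$, a complex number $\nu$ with $|\nu| = 1$, and polynomials $v_n^0 \in \Pi_n$ such that
$(\psi - v_n^0) / (c_\psi \gamma_n) \simeq \nu B$.
\end{proposition}

\begin{proof}
On $\Lambda_*$ the function $\psi_m / \gamma_m = \re(A w^m) + O(m^{-1/2})$ belongs to $\mathcal T_m$. Take its
$(m+j)$th Fourier coefficient for a fixed $j > 0$ and let $m \to \infty$. This shows that the $j$th Fourier coefficient
of $A$ is zero. Thus $A$, as a function of $w$, extends holomorphically to $\{ |w| > 1 \} \cup \{ \infty \}$. Its
winding number is zero, so by the argument principle the extension has no zeros. Put
$$
  \kappa = \frac{a}{1 - a^2} \, A\big|_{w = 1/a} \ne 0, \qquad b = A \frac{a w}{1 - a w} - \kappa B.
$$
The poles of the two terms of $b$ at $w = 1/a$ cancel. Hence $b / A$ is smooth on the unit circle and holomorphic
outside it, including at infinity. So $b / A = \sum_{j \le 0} \beta_j w^j$ with rapidly decreasing complex $\beta_j$. By
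Lemma~\ref{lem:Calculus} the polynomials
$$
  q_n = \sum_{-n/2 \le j \le 0} \frac{(\re \beta_j) \, \psi_{n+j} + (\im \beta_j) \, \psi_{n+j} \circ R_{n+j}}
  {\gamma_{n+j}} \in \Pi_n
$$
satisfy $q_n \simeq b$. By the same lemma $\gamma_n^{-1} \sum_{j \ge 1} \psi_{n+j} \simeq A \, a w / (1 - a w)$. It
remains to put $v_n^0 = \sum_{m \le n} \psi_m + \gamma_n q_n$, $c_\psi = |\kappa|$ and $\nu = \kappa / |\kappa|$.
\end{proof}

\subsection{Exact equioscillation}

Write $\nu B w^n = e^{i\phi(\theta)}$ with a smooth real function $\phi$. Then $\phi' = n + (1 - a^2) / |1 - a w|^2$,
and $\phi$ increases by $2\pi(n+1)$ over a period. Define nodes $\theta_j$ by $\phi(\theta_j) = \pi j$,
$j \in \{ 1, \ldots, 2n+2 \}$. The distances between neighbouring nodes lie between $c/n$ and $\pi/n$.

\begin{lemma} \label{lem:Nodes}
There exist weights $\alpha_j \in [c/n, C/n]$ such that for all $n \ge 2$ and $t \in \mathcal T_n$
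$$
  \sum_j (-1)^j \alpha_j t(\theta_j) = 0, \qquad \max_\theta |t(\theta)| \le C \log n \, \max_j |t(\theta_j)|.
$$
\end{lemma}

\begin{proof}
The function $N = |1 - a w|^2 \sin \phi = \im(\nu w^{n-1} (w - a)^2)$ is a trigonometric polynomial of exact degree
$n+1$, and its zeros are the nodes. One has $1 / N'(\theta_j) = (-1)^j \alpha_j$ with $\alpha_j \in [c/n, C/n]$. The
periodic function $t / N$ has at most simple poles and tends to zero as $\im \theta \to \pm\infty$. Therefore the sum of
its residues is zero, which is the first claim, and
$$
  t(\theta) = \frac12 \sum_j (-1)^j \alpha_j t(\theta_j) \, N(\theta) \cot \frac{\theta - \theta_j}{2}.
$$
Measuring distances modulo $2\pi$, one has $|N(\theta)| \le C \min\{ 1, n |\theta - \theta_j| \}$. So the coefficient of
$t(\theta_j)$ is at most $C \min\{ 1, (n |\theta - \theta_j|)^{-1} \}$ in modulus, and summation gives the second claim.
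\end{proof}

The function $\re(\nu B U_n)$ equioscillates on $\Lambda_*$. A perturbation changes the heights of its $2n+2$ peaks and
moves them off the circle. The values of a polynomial on $\Lambda_*$ give $2n+1$ parameters, which is enough to equalise
the heights. Its derivative in each transversal direction gives only $2n-1$ parameters, three fewer than the number of
peaks. The three missing parameters are supplied by the position of the circle.

\begin{proposition} \label{prp:Exact}
Fix $C_0 > 0$. Let $n$ be sufficiently large and let a real function $e \in C^2(S)$ satisfy
$\| e - \re(\nu B U_n) \|_n \le C_0 n^{-1/2}$. Then there exists $v \in \Pi_n$ such that $e - v$ equioscillates on a
circle at distance $O(n^{-1} \log n)$ from $\Lambda_*$. Moreover, $|e - v|$ attains its maximum on $S$ at exactly $2n+2$
points, and the Hessian of $e - v$ at each of them is definite.
\end{proposition}

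\begin{proof}
\textbf{Step 1. Correcting polynomials.} For $t \in \mathcal T_m$ put
$t^{\pm}(\theta) = (t(\theta) \pm (-1)^m t(\theta + \pi)) / 2$ and $X_m t = r^m t^+ + r^{m-1} t^-$. The function
$r^m e^{il\theta}$ is a polynomial of degree $m$ whenever $|l| \le m$ and $m - l$ is even. Hence $X_m t \in \Pi_m$.

Now let $t = (t_0, \mathbf t)$ with $t_0 \in \mathcal T_n$ and
$\mathbf t = (t_1, \ldots, t_{k-1}) \in (\mathcal T_{n-1})^{k-1}$. Define
$$
  v[t] = X_n t_0 + \sqrt n \sum_{l=1}^{k-1} y_l \, X_{n-1} t_l \in \Pi_n, \qquad
  \| t \| = \max_{l, \theta} |t_l(\theta)|.
$$
Bernstein's inequality and the estimate $r^m \le e^{-m|y|^2/2}$ imply that
\begin{equation} \label{eq:Extension}
  \| v[t] \|_n \le C \| t \|.
\end{equation}

Let $\omega_j(x, Y)$ be the point with $\theta = \theta_j + x/n$ and $y = Y / \sqrt n$. At $(x, Y) = 0$ the function
$v[t] \circ \omega_j$ has the value $t_0(\theta_j)$ and the gradient $(t_0'(\theta_j)/n, \mathbf t(\theta_j))$. Put
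$D_j = (-1)^j (e - v[t]) \circ \omega_j$. Since $\phi(\theta_j + x/n) = \pi j + x + O(1/n)$ in $C^2$, on the set
$\{ |x| \le \pi/2, \: |Y| \le 1 \}$ one has
\begin{equation} \label{eq:Local}
  D_j(x, Y) = \re \exp\big( i x - Y^T M(\theta_j) Y \big) + O\big( n^{-1/2} + \| t \| \big) \quad \text{in } C^2.
\end{equation}
At the origin the leading term has the value $1$, zero gradient, and the Hessian $-\diag(1, H_j)$, where the matrices
$H_j = 2 \re M(\theta_j)$ are uniformly positive definite.

\textbf{Step 2. The equations.} Denote $\ell(\omega) = (1, \omega^{(1)}, \omega^{(2)})^T$ and
$\ell_j = (1, \cos\theta_j, \sin\theta_j)^T$. The unknown $\uu$ consists of $t$, a number $h$, a real $(k-1) \times 3$
matrix $\sigma$, and the points $(x_j, Y_j)$. Consider the system $\mathcal F(\uu) = 0$ that consists, for every $j$, of
the equations
\begin{equation} \label{eq:System}
  D_j(x_j, Y_j) - 1 - h = 0, \qquad \nabla D_j(x_j, Y_j) = 0, \qquad Y_j - \sigma \, \ell(\omega_j(x_j, Y_j)) = 0.
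\end{equation}
There are $2k(2n+2)$ scalar equations, and the number of unknowns is the same:
$$
  (2n+1) + (k-1)(2n-1) + 1 + 3(k-1) + k(2n+2) = 2k(2n+2).
$$
In both spaces we use the maximum of the norms of the components. Let $L$ be the linear map with the components
\begin{align*}
  &-(-1)^j t_0(\theta_j) - h, & &-x_j - (-1)^j t_0'(\theta_j)/n, \\
  &-H_j Y_j - (-1)^j \mathbf t(\theta_j), & &Y_j - \sigma \ell_j.
\end{align*}
We claim that for $\| \uu \| \le 1$
\begin{equation} \label{eq:NearLinear}
  \| \mathcal F(0) \| \le C n^{-1/2}, \qquad \| \mathcal F'(\uu) - L \| \le C \big( n^{-1/2} + \| \uu \| \big).
\end{equation}
The first bound follows from \eqref{eq:Local}. By the same formula, the gradient and the Hessian of $D_j$ at
$(x_j, Y_j)$ differ from $0$ and $-\diag(1, H_j)$ by $O(n^{-1/2} + \| \uu \|)$. By \eqref{eq:Extension}, for any
increment $\dot t$ the value and the gradient of $v[\dot t] \circ \omega_j$ at $(x_j, Y_j)$ differ from those at the
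origin by $O(\| \uu \| \, \| \dot t \|)$. Finally, the derivatives of $\ell \circ \omega_j$ are bounded. These three
facts give the second bound.

\textbf{Step 3. The inverse of $L$.} Suppose that $\| L \uu \| \le 1$. Multiply the first components by $\alpha_j$ and
sum over $j$. By Lemma~\ref{lem:Nodes} one gets $|h| \le 1$. Then $|t_0(\theta_j)| \le 2$, so $|t_0| \le C \log n$, and
Bernstein's inequality gives $|x_j| \le C \log n$.

The last two components yield $|H_j \sigma \ell_j + (-1)^j \mathbf t(\theta_j)| \le C$. Take the inner product of this
vector with $\alpha_j \sigma \ell_j$ and sum over $j$. The function
$\theta \mapsto \langle \mathbf t(\theta), \sigma \ell(\omega_*(\theta)) \rangle$ belongs to $\mathcal T_n$, so the terms
containing $\mathbf t$ cancel by Lemma~\ref{lem:Nodes}. Hence
$$
  \sum_j \alpha_j \langle H_j \sigma \ell_j, \sigma \ell_j \rangle \le C |\sigma|.
$$
The left-hand side is bounded below by a constant multiple of a Riemann sum, with mesh at most $\pi/n$, for
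$\int_0^{2\pi} |\sigma \ell(\omega_*(\theta))|^2 d\theta$. For large $n$ it is therefore at least $c |\sigma|^2$. Thus
$|\sigma|$, $|Y_j|$ and $|\mathbf t(\theta_j)|$ are bounded, and $|\mathbf t| \le C \log n$. We have shown that
$\| \uu \| \le C \log n \, \| L \uu \|$ for all $\uu$. As the system is square, $L$ is invertible and
$\| L^{-1} \| \le C \log n$.

By \eqref{eq:NearLinear}, for a suitable $C_1$ and all large $n$ the map
\begin{equation} \label{eq:Iteration}
  \uu \mapsto \uu - L^{-1} \mathcal F(\uu)
\end{equation}
has Lipschitz constant $O(n^{-1/2} \log^2 n)$ on the ball $\| \uu \| \le C_1 n^{-1/2} \log n$ and maps this ball into
itself. Its fixed point solves \eqref{eq:System}. Let $v = v[t]$ correspond to this fixed point.

\textbf{Step 4. The global maximum.} Choose $\delta \in (0,1)$, independent of $n$ and $j$, such that the leading term
in \eqref{eq:Local} is at least $1/2$ and has a uniformly negative definite Hessian on the box
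$\{ |x| \le \delta, \: |Y| \le \delta \}$. For large $n$ the function $D_j$ is positive and has a negative definite
Hessian on this box. So its critical point $(x_j, Y_j)$ is the only maximiser of $|D_j|$ there, and the maximum equals
$1 + h = 1 + o(1)$.

Consider a point of $S$ that lies in none of the boxes. If $\sqrt n \, |y| \ge 1$, then $|U_n| \le e^{-c}$ at this
point. Otherwise it has the form $\omega_j(x, Y)$ with $|x| \le \pi/2$ and $|Y| \le 1$. On this set the leading term in
\eqref{eq:Local} has modulus less than $1$ except at the origin, so by compactness its modulus is at most $1 - c$
outside the box. In both cases $|e - v| \le 1 - c + o(1)$.

Thus $|e - v|$ attains its maximum precisely at the points $\omega_j(x_j, Y_j)$, where $e - v$ has the sign $(-1)^j$. By
the last equation in \eqref{eq:System} these points lie on the circle
$\{ \omega \in S \mid \sqrt n \, y = \sigma \ell(\omega) \}$, on which $|y| = O(n^{-1} \log n)$. The projection of this
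circle to the first two coordinates is an ellipse surrounding the origin. Hence $\theta$ is monotone along the circle,
and the points follow one another in the order of their indices.
\end{proof}

\subsection{Proof of Theorem~\ref{thrm:Main}}

By Proposition~\ref{prp:Almost}, Proposition~\ref{prp:Exact} applies to $e = (\psi - v_n^0) / (c_\psi \gamma_n)$ for
some $C_0$ and all large $n$. Let $v$, $\Lambda_n$ and $\omega_1, \ldots, \omega_{2n+2}$ be the resulting polynomial,
circle and points. Put $v_* = v_n^0 + c_\psi \gamma_n v$.

\textbf{Part 1.} By Lemma~\ref{lem:Basic}, $v_*$ is optimal and the points $\omega_j$ form an alternance, with
alternating signs, at every optimal solution. By the same lemma any alternance consists of at least $2n+2$ points of
maximal deviation of $v_*$, so it coincides with $\{ \omega_j \}$. Conversely, equioscillation on a circle always
implies optimality.

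\textbf{Part 2.} The equality follows from Lemma~\ref{lem:Basic}. If $E_n(\psi, \Lambda) = E_n(\psi, S)$, then $v_*$ is
a best approximation on $\Lambda$. By Chebyshev's theorem $\Lambda$ contains $2n+2$ points of maximal deviation of
$v_*$, and so $\Lambda = \Lambda_n$.

\textbf{Part 3.} Let $\mathcal Q$ be the space of all $q \in \Pi_n$ that vanish at every $\omega_j$ together with their
gradient along $S$. If $v'$ is optimal, then $\psi - v'$ has extrema at the points $\omega_j$, with the same values as
$\psi - v_*$. Hence $v' - v_* \in \mathcal Q$. Conversely, let $q \in \mathcal Q$. Near $\omega_j$ one has
$q(\omega) = O(|\omega - \omega_j|^2)$, while $|\psi - v_*|$ has a nondegenerate maximum. Away from these points
$|\psi - v_*|$ stays below its maximum. Therefore $v_* \pm \varepsilon q$ is optimal for small $\varepsilon > 0$, and
the solution set has dimension $\dim \mathcal Q$.

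The conditions $q(\omega_j) = 0$ mean that $q = 0$ on $\Lambda_n$, and they have rank $2n+1$. Let the plane of
$\Lambda_n$ be given by affine equations $l_1 = \ldots = l_{k-1} = 0$. If a polynomial vanishes on $\Lambda_n$, then its
restriction to this plane is divisible by $|\omega|^2 - 1$. Consequently, the elements of $\Pi_n$ vanishing on
$\Lambda_n$ are exactly the sums $q = \sum_i l_i q_i$ with $q_i \in \Pi_{n-1}$. On $\Lambda_n$ one has
$\nabla q = \sum_i q_i \nabla l_i$, and the gradients $\nabla l_i$ along $S$ are linearly independent there. The
restrictions of the $q_i$ to $\Lambda_n$ are arbitrary elements of $\mathcal T_{n-1}$. So the conditions
$\nabla q(\omega_j) = 0$ have rank $(k-1)(2n-1)$ and mean that $\nabla q = 0$ on the whole of $\Lambda_n$. Thus
$\mathcal Q$ has codimension $k(2n-1) + 2$.

\textbf{Part 4.} Keep $v_n^0$ unchanged. For every function sufficiently close to $\psi$ in $C^2(S)$, the corresponding
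function $e$ satisfies the assumption of Proposition~\ref{prp:Exact} with $C_0 + 1$ in place of $C_0$. Parts 1--3 use
only the conclusion of that proposition.

It remains to prove \eqref{eq:Asymptotics}. One has $|e| \le 1 + C_0 n^{-1/2}$ on $S$ and
$(-1)^j e(\omega_*(\theta_j)) \ge 1 - C_0 n^{-1/2}$. With the first identity of Lemma~\ref{lem:Nodes} this gives
$|E_n(e, S) - 1| \le C_0 n^{-1/2}$, that is, $E_n(\psi, S) = c_\psi \gamma_n (1 + O(n^{-1/2}))$. Since
$B = -a + (1 - a^2) w + \ldots$, taking the $(n+1)$th Fourier coefficient of $e$ on $\Lambda_*$ one obtains
$\widehat\psi(n+1) / (c_\psi \gamma_n) = \nu (1 - a^2)/2 + O(n^{-1/2})$. \qed

\begin{remark}
The proof gives a method of the kind proposed in \cite{Dolgopolik}. Once $v_n^0$ and the parameters of the beam are
known, an exact optimal solution is the limit of the iterations \eqref{eq:Iteration} started at zero. They involve
$4k(n+1)$ unknowns instead of $d \asymp n^k$, and each step multiplies the distance to the fixed point by
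$O(n^{-1/2} \log^2 n)$. \qed
\end{remark}

\section{Dominant singularities of meromorphic functions}
\label{sect:Generic}

To prove Theorem~\ref{thrm:Generic}, we first check that real quadratic perturbations are sufficiently rich.

\begin{lemma} \label{lem:Jets}
Let $z, z' \in \SC \setminus S$ and $z' \notin \{ z, \overline z \}$. Then:
\begin{enumerate}
\item the complex value $q(z)$ and the complex differential $dq(z)$ along $\SC$ of a polynomial $q \in \Pi_2$ can be
prescribed arbitrarily;
\item there exists $q \in \Pi_2$ with $q(z') = 0$ and any prescribed value $q(z) \in \mathbb C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The affine function $l_0(\zeta) = 1 - \overline z \cdot \zeta$ vanishes at $\overline z$ together with its differential
along $\SC$, while $l_0(z) = 1 - |z|^2 \ne 0$. For a complex affine function $l$ put
$q(\zeta) = (l_0 l)(\zeta) + \overline{(l_0 l)(\overline\zeta)}$. Then $q \in \Pi_2$, and at $z$ it has the same value
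and differential as $l_0 l$. This proves the first statement. The complex line $\{ \re z' + t \im z' \}$ meets $\SC$
only for $t = \pm i$, so it does not contain $z$. Choosing $l$ that vanishes on this line, one obtains the second
statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:Generic}]
Denote $G = g + q$. On $\SC \setminus S$ the function $\tau$ is smooth, and $d\tau = 2 \re \partial\tau$ with a nowhere
vanishing complex linear form $\partial\tau$. Let $\mathcal M$ be the set of all
$(q, z, \mu) \in \Pi_2 \times (\SC \setminus S) \times \mathbb C$ such that
\begin{equation} \label{eq:Lagrange}
  G(z) = 0, \qquad dG(z) = \mu \, \partial\tau(z).
\end{equation}
By Lemma~\ref{lem:Jets}, $\mathcal M$ is a smooth affine bundle over the pairs $(z, \mu)$, and
$\dim \mathcal M = \dim \Pi_2$. So the projection $\pi \colon \mathcal M \to \Pi_2$ maps null sets to null sets. We
discard four null subsets of $\Pi_2$.
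\begin{enumerate}
\item The critical values of $\pi$. They form a null set by Sard's theorem.

\item The image of $\{ \mu = 0 \} \cup \{ f(z) = 0 \}$. This subset of $\mathcal M$ is null, since $\SC$ is connected
and $f \not\equiv 0$.

\item The remaining $q$ for which \eqref{eq:Lagrange} has solutions $(z, \mu)$ and $(z', \mu')$ with
$z' \notin \{ z, \overline z \}$ and $\tau(z) = \tau(z')$. To see that this set is null, cover the regular points of
$\pi$ with $\mu \ne 0$ by countably many local sections $q \mapsto (z(q), \mu(q))$. Differentiating $G(z(q)) = 0$ in a
direction $\dot q$, one finds that the derivative of $\tau(z(q))$ equals $-2 \re(\dot q(z) / \mu)$. By
Lemma~\ref{lem:Jets}, for any two sections the function $\tau(z(q)) - \tau(z'(q))$ has a nonzero differential wherever
$z' \notin \{ z, \overline z \}$. So its zeros there form a null set.

\item The $q$ for which $G$ has no zeros on $\SC$. For all $q$ outside at most one line, $G$ is nonconstant on some
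great circle. By Picard's theorem, applied on the complexification of that circle, $G + t$ then has a zero for all
constants $t$ except at most one. Hence this set is null by Fubini's theorem.
\end{enumerate}

Fix any remaining $q$ with $G > 0$ on $S$. Since $\mu = 0$ has been excluded, $\Sigma = \{ G = 0 \}$ is a nonempty
smooth closed hypersurface in $\SC$, disjoint from $S$. The sublevel sets of $\tau$ are compact, so $\tau$ attains its
minimum $\tau_0 > 0$ on $\Sigma$ at some point $z_0$. Every minimiser satisfies \eqref{eq:Lagrange} for some $\mu$.
Therefore $f(z_0) \ne 0$, and $z_0$ and $\overline z_0$ are the only minimisers.

Choose holomorphic coordinates $(\zeta_1, \zeta')$ near $z_0$ with $\zeta_1 = G$. Then \eqref{eq:Lagrange} becomes
$\zeta_1 = 0$, $\mu \, \partial_{\zeta_1} \tau = 1$, $\mu \, \partial_{\zeta'} \tau = 0$. As $q$ is a regular value of
$\pi$, the real Jacobian of this system in $(\zeta, \mu)$ is nonsingular. This means that the Hessian of $\tau|_\Sigma$
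at $z_0$ is nonsingular, and hence positive definite. So condition (c) holds.

Finally, every point of $\SC$ has the form $\omega \cosh \tau + i \xi \sinh \tau$ with orthonormal $\omega, \xi$, and is
joined to $S$ by the path obtained by decreasing $\tau$ to zero. The points for which this path misses $\Sigma$ form an
open set that contains $\{ \tau \le \tau_0 \} \setminus \{ z_0, \overline z_0 \}$ and deformation retracts onto $S$.
Therefore $\log G$ extends holomorphically to this set, which gives conditions (a) and (b).
\end{proof}

\section{Chebyshev problems on the ball}
\label{sect:Ball}

Let $\mathbb B$ be the closed unit ball in $\mathbb R^k$. Consider the approximation of a function $\psi$ on $\mathbb B$
by polynomials in $k$ variables of degree at most $n$. Define the \textit{lift} of $\psi$ to $S$ by
$\Psi(\omega) = \psi(\omega^{(1)}, \ldots, \omega^{(k)})$.

\begin{theorem} \label{thrm:Ball}
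Let $\Psi$ have a simple dominant singularity at a point whose first $k$ coordinates are real. Then for every
sufficiently large $n$ the problem on $\mathbb B$ has exactly one alternance, which consists of $n+2$ points of a chord
$I_n$, with alternating signs. Furthermore, $E_n(\psi, \mathbb B) = E_n(\psi, I_n)$, and the set of optimal solutions has
dimension $\binom{n+k}{k} - kn - 1$.
\end{theorem}

\begin{proof}
Let $R$ be the reflection in the last coordinate. The lifts of polynomials of degree at most $n$ are exactly the
$R$-invariant elements of $\Pi_n$. Averaging over $R$ gives $E_n(\psi, \mathbb B) = E_n(\Psi, S)$.

Apply Theorem~\ref{thrm:Main} to $\Psi$. By uniqueness, the alternance and the circle $\Lambda_n$ are $R$-invariant. An
invariant plane either lies in $\{ \omega^{(k+1)} = 0 \}$ or is parallel to the last axis. The plane of $\Lambda_*$
contains the vector $\im z_0$, which is directed along this axis, so the first case is impossible for large $n$. Hence
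$\Lambda_n$ is the preimage of a chord $I_n$, and $E_n(\psi, I_n) = E_n(\Psi, \Lambda_n) = E_n(\psi, \mathbb B)$.

The invariant polynomial $(v_* + v_* \circ R)/2$ is optimal and has the same $2n+2$ nondegenerate points of maximal
deviation as $v_*$. At most two of them are fixed by $R$, so they project to at most $n+2$ points of $I_n$. By
Chebyshev's theorem on $I_n$ there are exactly $n+2$ such points and the signs alternate. As in Lemma~\ref{lem:Basic},
every alternance on $\mathbb B$ is contained in this set. It coincides with it, because the evaluations at any $n+1$
points are linearly independent.

As in Part 3 of the proof of Theorem~\ref{thrm:Main}, the dimension of the solution set equals that of the space of
invariant elements of $\mathcal Q$. These are the lifts of the polynomials that vanish on $I_n$ together with their
gradient, which amounts to $(n+1) + (k-1)n$ independent conditions.
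\end{proof}

\begin{example}
Let $g(x) = 1 - |T(x - x_0)|^2$ with a nonsingular real matrix $T$, and suppose that $g > 0$ on $\mathbb B$. Suppose
also that $|x|$ has a unique and nondegenerate minimiser $x_*$ on the ellipsoid $\{ g = 0 \}$. Let us check that
Theorem~\ref{thrm:Ball} applies to $\psi = f/g$ for any polynomial $f$ with $f(x_*) \ne 0$.

Let $x + i x'$ be the first $k$ coordinates of a point $z \in \SC$ at which the lift of $g$ vanishes. Taking real parts,
one gets $g(x) = -|T x'|^2 \le 0$. Hence $\cosh \tau(z) \ge |x| \ge |x_*|$, and $\cosh \tau(z) = |x_*|$ only for
$z = (x_*, \pm i \sqrt{|x_*|^2 - 1})$. For $x$ near $x_*$ with $g(x) \le 0$, nondegeneracy gives
$|x| \ge |x_*| + c (|x - x_*|^2 + |g(x)|)$. Since $|g(x)| = |T x'|^2$, this is condition (c), and conditions (a) and (b)
are now clear.

By the implicit function theorem, the pair of nondegenerate minimisers of $\tau$ persists and stays unique under small
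real polynomial perturbations of $g$ of any fixed degree. By uniqueness, each of the two points remains fixed by the
symmetry $z \mapsto R \overline z$, so its first $k$ coordinates remain real. Thus Theorem~\ref{thrm:Ball} applies to a
nonempty open set of rational functions with denominators of any given degree $m \ge 2$.

For instance, let $\psi(x) = 1 / (9 - (x^{(1)} - 1)^2 - (x^{(2)})^2)$ on the unit disc. By symmetry and uniqueness,
$I_n$ is the horizontal diameter. So for all large $n$ the optimal value equals that for $1/((4 - t)(2 + t))$ on
$[-1, 1]$, and the optimal solutions form a convex set of dimension $n(n-1)/2$. \qed
\end{example}

\section{Conclusions}

For almost every meromorphic function on the sphere, the Chebyshev problem of high degree has a unique alternance of the
least possible length, and its optimal value is that of a univariate problem. Methods that require a complete alternance,
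or even an isolated solution, therefore do not cover the typical case. The system \eqref{eq:System}, in which the circle
is one of the unknowns, is nonsingular in this case and has only $O(n)$ variables.

We have not estimated the degree from which Theorem~\ref{thrm:Main} holds; it depends on the function. On the ball our
result covers an open set of rational functions, and we do not claim it for almost all of them. When the lift has four
dominant singular points, two beams can cross at the equator, and the structure of the alternance in that case remains
open.

\end{document}
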